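\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\thh}{\hat{\btheta}}
\newcommand{\thn}{\btheta_{\mathrm{new}}}
\newcommand{\ybar}{\bar{y}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Random Search with Heavy-Tailed Loss Measurements:\\
Pooling, Reachability, and Exact Conditions for\\ Almost Sure Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Jiang proved that blind random search with pooled averages converges
almost surely when the noise is subgaussian and the acceptance threshold is
matched to a known noise scale. We determine exactly which i.i.d.\ noise
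distributions their search tolerates. For every vanishing threshold, including
zero, it converges if and only if the positive part of the noise has a finite
mean and the negative part has a finite second moment. We then allow arbitrary
adaptive candidates and require only that nearly optimal points be proposed
infinitely often. With the original threshold or with none, convergence for all
such rules holds if and only if the positive part lies in $L\log\log L$ and the
negative part lies in the Lorentz space $L^{2,1}$. Finite variance is then not
enough. Both characterizations extend to sample sizes that grow as any positive
power of the iteration index.
\end{abstract}

\section{Introduction}

When a loss can be evaluated only by a simulation or an experiment, random
search is among the simplest ways to minimize it. The method proposes a point,
measures the loss there, and keeps the point if it looks better than the current
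estimate. The proposals may be blind, with distributions fixed in advance, or
may depend on the progress of the search \cite[Ch.~2]{spall2003}.

With exact measurements the loss never increases, so it converges to its minimum
as soon as nearly optimal points keep being proposed, however rarely
\cite{solis1981}. Noise creates two ways to fail. One large error can cause a
poor point to be accepted. Alternatively, many small errors can carry the
estimate uphill while the search waits for its next good proposal.

The classical remedies are averaging and an acceptance threshold
\cite{devroye1976,devroye2002,alexander2005}. Zhou and Jiang \cite{zhoujiang}
combined them in a search that pools all measurements taken at the current
estimate. Their theorem gives almost sure convergence under three requirements:
the noise is subgaussian with known scale $\sigma$; the threshold is about
$c\sigma\sqrt{\log k/k}$ with $c>2\sqrt2$; and the candidates are blind and hit
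each nearly optimal set with probability bounded away from zero. Zhou and Spall
\cite{zhouspall} added convergence rates while keeping these requirements. Both
papers name localized search as future work, and the first also asks about other
schedules for the averages and the threshold.

We remove all three requirements and replace the noise assumption by conditions
that are necessary and sufficient. Let $\epsilon^+$ and $\epsilon^-$ be the
positive and negative parts of the noise. For the search of \cite{zhoujiang},
the first kind of failure is avoided exactly when
\[
 \E[\epsilon^+]+\E[(\epsilon^-)^2]<\infty .
\]
Both kinds are avoided, for every candidate rule that keeps proposing nearly
optimal points, exactly when
\[
 \E[\epsilon^+\log\log(e^e+\epsilon^+)]
 +\int_0^\infty\sqrt{\Prob(\epsilon^->x)}\,dx<\infty .
\]
The earlier proof uses the threshold to make the true loss eventually monotone.
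We neither need nor claim that property. We control the upward movement of the
\emph{pooled average} instead, which requires no threshold and no knowledge of
the noise scale.

\section{The Algorithm}
\label{sec:algorithm}

The goal is to minimize a measurable $L:\Theta\to\R$, $\Theta\subseteq\R^p$,
from measurements $y(\btheta)=L(\btheta)+\epsilon$. Fix $a>0$ and deterministic
thresholds $\tau_k$, with
\[
 m_k:=\lceil k^a\rceil,\qquad q:=1+1/a,\qquad \tau_k\ge0,\qquad \tau_k\to0 .
\]

\begin{enumerate}
\item \textbf{Initialization:} Choose $k_0\ge1$ and $\thh_{k_0}\in\Theta$. Let
$\ybar(\thh_{k_0})$ be the average of $m_{k_0}$ measurements at this point.
\item \textbf{Search step $k>k_0$:}
 \begin{itemize}
 \item Propose $\thn(k)\in\Theta$, and let $\ybar(\thn(k))$ be the average of
 $m_k$ new measurements there. The candidate is accepted when
 \[
  \ybar(\thn(k))<\ybar(\thh_{k-1})-\tau_k .
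 \]
 \item \emph{If accepted:} the candidate and its average become $\thh_k$ and
 $\ybar(\thh_k)$.
 \item \emph{If rejected:} keep $\thh_k=\thh_{k-1}$, measure it $m_k-m_{k-1}$
 more times, and let $\ybar(\thh_k)$ be the average of its $m_k$ pooled
 measurements.
 \end{itemize}
\item \textbf{Termination:} The user may stop at any step. The analysis concerns
the infinite run.
\end{enumerate}

\noindent\emph{Relation to prior convergence results under noise.}\par
\noindent We number each step by its candidate. The algorithm of
\cite{zhoujiang,zhouspall} is then the case $a=1$, $q=2$,
$\tau_k=c\sigma\sqrt{\log k/(k-1)}$. Sufficient conditions that trade two-sided
moments against sample sizes are known for other random searches
\cite{andradottir2010}. The exponent $q$ is familiar from the complete
convergence of independent averages
\cite{hsu1947,erdos1949,baum1965,asmussen1980}. Those results do not decide
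whether this search converges, because its current average is selected by
earlier comparisons, and because it can converge while the candidates' noise
averages do not. Rules that compare empirical distribution functions
\cite[Thms.~5--6]{devroye2002} are different algorithms, and our necessity
statements do not apply to them.

\section{Convergence Analysis}
\label{sec:analysis}

Write $x^\pm=\max(\pm x,0)$ and $p_\pm(x)=\Prob(\epsilon^\pm>x)$ for $x\ge0$.

\begin{definition}[Tail conditions]
The two conditions on the noise are
\begin{align}
 &\E[\epsilon^+]<\infty
 &&\text{and}&& \E[(\epsilon^-)^q]<\infty, \tag{M1}\label{M1}\\
 &\E[\epsilon^+\log\log(e^e+\epsilon^+)]<\infty
 &&\text{and}&& \int_0^\infty p_-(x)^{1/q}\,dx<\infty. \tag{M2}\label{M2}
\end{align}
\end{definition}
The integral defines the Lorentz space $L^{q,1}$. It is finite exactly when
$\sum_j2^jp_-(2^j)^{1/q}<\infty$, whereas $\E[(\epsilon^-)^q]$ is finite exactly
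when $\sum_j2^{qj}p_-(2^j)<\infty$. Thus \eqref{M2} implies \eqref{M1}.
Subgaussian noise satisfies both for every $a>0$.

Let $\F_k$ be the history of candidates and noises through step $k$. We assume
A1 and A2 throughout, and A3 or A4 where stated.
\begin{itemize}
\item[\textbf{A1}] \emph{(Separation).} There is $\btheta^*\in\Theta$ such that
$\inf\{L(\btheta):\|\btheta-\btheta^*\|\ge\eta\}>L^*:=L(\btheta^*)$ for all
$\eta>0$.
\item[\textbf{A2}] \emph{(Noise).} The noises are i.i.d.\ copies of a real
random variable $\epsilon$. Those of step $k$ are independent of
$(\F_{k-1},\thn(k))$. No moment is assumed.
\item[\textbf{A3}] \emph{(Uniform reachability).} For each $\eta>0$ there is
$\delta(\eta)>0$ with
$\Prob(L(\thn(k))<L^*+\eta\mid\F_{k-1})\ge\delta(\eta)$ for all $k>k_0$.
\item[\textbf{A4}] \emph{(Minimal reachability).} For each $\eta>0$,
\[
 \sum_k\Prob(L(\thn(k))<L^*+\eta\mid\F_{k-1})=\infty\quad\text{a.s.}
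\]
\end{itemize}
L\'evy's conditional Borel--Cantelli lemma states that, up to a null set, events
$E_k\in\F_k$ occur infinitely often exactly when
$\sum_k\Prob(E_k\mid\F_{k-1})=\infty$. So A4, a condition of the type used in
\cite{solis1981}, means that $\liminf_kL(\thn(k))=L^*$ a.s. Unless the search
can hit $\btheta^*$ exactly, it is necessary for $L(\thh_k)\to L^*$ even without
noise.

A candidate rule is \emph{blind} if the candidates are independent of each other
and of the noise, with laws fixed in advance. A deterministic sequence is one
example. A rule is \emph{nontrivial} if there are $\eta_1,\eta_2,\delta_0>0$
such that, for all $k>k_0$,
\begin{equation}
 \Prob\bigl(\|\thn(k)-\btheta^*\|\ge\eta_1,\ L(\thn(k))\le L^*+\eta_2
 \mid\F_{k-1}\bigr)\ge\delta_0 .
 \label{eq:nontrivial}
\end{equation}
Every i.i.d.\ rule that is not concentrated at $\btheta^*$ is nontrivial.

\begin{theorem}
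\label{thm:uniform}
Suppose that A1--A3 hold.
\begin{itemize}
\item[(a)] If \eqref{M1} holds, then almost surely
\begin{equation}
 L(\thh_k)\to L^*,\qquad \ybar(\thh_k)\to L^*+\E[\epsilon],\qquad
 \thh_k\to\btheta^* .
 \label{eq:limits}
\end{equation}
\item[(b)] If \eqref{M1} fails, then $\Prob(\thh_k\to\btheta^*)=0$ for every
nontrivial rule.
\end{itemize}
\end{theorem}

The main theorem of \cite{zhoujiang} is a special case of
Theorem~\ref{thm:uniform}(a). For the next statement, a \emph{failing rule} is a
candidate rule for the problem $\Theta=[0,3]$, $L(\theta)=\theta$,
$\thh_{k_0}=3$ that satisfies A4 and gives $\Prob(\thh_k\to0)=0$.

\begin{theorem}
\label{thm:minimal}
Suppose that A1 and A2 hold.
\begin{itemize}
\item[(a)] If \eqref{M2} holds, then for every candidate rule $L(\thh_k)$ and
$\ybar(\thh_k)-\E[\epsilon]$ converge almost surely to a common finite limit,
which is at most $\liminf_kL(\thn(k))$. In particular, A4 implies
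\eqref{eq:limits}.
\item[(b)] If \eqref{M2} fails and $\tau_k=O((\log k)^{-2})$, then there is a
failing rule. It can be taken blind if the first condition in \eqref{M2} fails,
or if $\liminf_{x\to\infty}(x\log x)^qp_-(x)>0$.
\item[(c)] However slowly the thresholds vanish, some noise law satisfying
\eqref{M1} admits a failing rule.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:uniform} and~\ref{thm:minimal}]
There are ten parts. Parts~I and~II bound the selected noise average from below.
Part~III proves Theorem~\ref{thm:uniform}(a), and Parts~IV and~V prove its
converse. Part~VI proves Theorem~\ref{thm:minimal}(a). Parts~VII--X construct
the failing rules.

Adding a constant to the noise changes no decision and none of the tail
conditions. We therefore take $\E[\epsilon]=0$ except in Parts~IV and~V, where
no mean is assumed. The word ``eventually'' means almost surely for all large
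values of the index. The positive constants $C$ and $c_0$ may change from line
to line.

\subsubsection*{Part I: Sample decomposition and blocks}
Let $\xi_{n,1},\dots,\xi_{n,m_n}$ be the noises at candidate $n$, or at the
initial point when $n=k_0$. We call them \emph{row} $n$, and write $\bar\xi_n$
for their average and $W_n=\max_i\xi_{n,i}^-$. Let $\zeta_1,\zeta_2,\dots$ be
further independent copies of $\epsilon$. Those with index in
$P_k=\{i:m_{k-1}<i\le m_k\}$ belong to step $k$ and are used if that step
rejects. Following \cite[Sec.~3]{zhoujiang}, put
\[
 A_k(n)=\frac1{m_k}\Bigl(\sum_{i\le m_n}\xi_{n,i}
        +\sum_{m_n<i\le m_k}\zeta_i\Bigr),\qquad k_0\le n\le k .
\]
Let $n_k$ be the last accepting step up to $k$, or $k_0$ if there is none. Define
\[
 \ell_k=L(\thn(k))-L^*,\quad g_k=L(\thh_k)-L^*,\quad e_k=A_k(n_k),\quad
 Y_k=g_k+e_k .
\]
Then $Y_k=\ybar(\thh_k)-L^*$, and step $k$ accepts exactly when
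$\ell_k+\bar\xi_k+\tau_k<Y_{k-1}$. Let $\rho_k$ be the indicator of rejection.
Checking the two outcomes gives
\begin{align}
 \min(Y_{k-1},Y_k)&\le\ell_k+\bar\xi_k+\tau_k, \label{eq:reset}\\
 Y_k-Y_{k-1}&\le\frac{\rho_k}{m_k}\sum_{i\in P_k}(\zeta_i-e_{k-1}).
 \label{eq:drift}
\end{align}

Group the steps into blocks $I_j=\{k:2^j\le m_k<2^{j+1}\}$. Only large $j$ are
considered. Put $N_j=\max I_j$, $M_j=\max_{n\le N_j}W_n$, and
$\bar\tau_j=\max_{k\in I_j}\tau_k$. We use repeatedly that
\[
 |I_j|\asymp N_j\asymp2^{j/a},\qquad
 \sum_{k\in I_j}m_k\asymp\sum_{k\le N_j}m_k\asymp2^{qj},\qquad
 \sum_{k\in I_j}|P_k|\asymp2^j,
\]
and that $m_k/m_{k-1}=1+O(j^{-2})$ for $k\in I_j$.

We also need a standard fact. For deterministic $w_j\ge0$ and arbitrary events
$E_j$,
\begin{equation}
 \sum_jw_j=\infty,\quad \inf_j\Prob(E_j)\ge c_0
 \quad\Longrightarrow\quad
 \Prob\Bigl(\sum_jw_j\ind_{E_j}=\infty\Bigr)\ge c_0 .
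 \label{eq:fact}
\end{equation}
Otherwise some event $G=\{\sum_jw_j\ind_{E_j}\le C\}$ would have
$\Prob(G)>1-c_0$, and then $C\ge\sum_jw_j\Prob(E_j\cap G)=\infty$.

\subsubsection*{Part II: A one-sided bound on the selection bias}
Assume \eqref{M1}. Put $t_j=2^j/j^6$, $h_j=\E(\epsilon-t_j)^+$, and
$h_j'=\E(\epsilon^--t_j)^+$. Then $h_j\to0$, and
$h_j'\le t_j^{1-q}\E[(\epsilon^-)^q]\le j^{-2}$ for large $j$. Let $\phi_j(x)$
be $x$ clipped to $[-t_j,t_j]$, and let $\psi_j=\phi_j-\E\phi_j(\epsilon)$. We
have $|\psi_j|\le2t_j$, $\E[\psi_j(\epsilon)^2]\le t_j\E|\epsilon|$, and
\begin{equation}
 x+h_j=\psi_j(x)+h_j'+(x-t_j)^+-(x^--t_j)^+ .
 \label{eq:split}
\end{equation}
We claim that eventually
\begin{equation}
 A_k(n)\ge-h_j-j^{-2}-\frac{W_n}{m_k}
 \qquad\text{for all }k\in I_{j-1}\cup I_j,\ k_0\le n\le k .
 \label{eq:lower}
\end{equation}
The proof combines the union bound over $n$ from \cite{zhoujiang} with
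Erd\H{o}s's device of isolating a single large term \cite{erdos1949}.

For fixed $(n,k)$, Bernstein's inequality shows that the average of $\psi_j$
over the $m_k$ noises in $A_k(n)$ is below $-j^{-2}$ with probability at most
$\exp(-c_0m_kj^{-4}/t_j)\le\exp(-c_0j^2/2)$. There are $O(2^{2j/a})$ pairs, so
eventually this happens for none of them.

Next, $2^{j+1}p_-(t_j)\le Cj^{6q}2^{-j/a}$. This bounds the probability that
$\zeta_i^->t_j$ for some $i\le2^{j+1}$. The probability that some row
$n\le N_j$ has two entries below $-t_j$ is at most
$N_j(2^{j+1}p_-(t_j))^2\le Cj^{12q}2^{-j/a}$. Both bounds are summable. Hence,
eventually, the terms $(x^--t_j)^+$ sum to at most $W_n$ over the noises in
$A_k(n)$. Averaging \eqref{eq:split} proves \eqref{eq:lower}.

Finally, $\Prob(M_j>\eta2^j)\le C2^{qj}p_-(\eta2^j)$ is summable for every
$\eta>0$. Together with \eqref{eq:lower}, this gives
\begin{equation}
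 2^{-j}M_j\to0,\qquad \liminf_ke_k\ge0,\qquad 0\le g_k\le Y_k+o(1)
 \qquad\text{a.s.}
 \label{eq:onesided}
\end{equation}

\subsubsection*{Part III: Convergence under uniform reachability}
Assume \eqref{M1} and A3, and fix $\eta>0$. By the weak law of large numbers,
$G_n=\{\ell_n<\eta,\ \bar\xi_n<\eta\}$ satisfies
$\Prob(G_n\mid\F_{n-1})\ge\delta(\eta)/2$ for large $n$. The probability that no
$G_n$ with $k-\sqrt k\le n\le k$ occurs is thus at most
$(1-\delta(\eta)/2)^{\lfloor\sqrt k\rfloor}$, which is summable. By
\eqref{eq:reset}, eventually there is $k'\in[k-\sqrt k-1,k]$ with
$Y_{k'}\le3\eta$. By \eqref{eq:drift} and \eqref{eq:onesided}, eventually
\[
 Y_k-Y_{k'}\le\frac1{m_{k'}}\sum_{m_{k'}<i\le m_k}(|\zeta_i|+1).
\]
The right side tends to zero by the strong law, because $m_k/m_{k'}\to1$.
Letting $\eta\downarrow0$ along a sequence gives $\limsup_kY_k\le0$. Then
\eqref{eq:onesided} yields $g_k\to0$ and $Y_k\to0$, and A1 yields
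$\thh_k\to\btheta^*$. This proves Theorem~\ref{thm:uniform}(a).

\subsubsection*{Part IV: Single errors that force a poor acceptance}
Now let the noise law be arbitrary, let the rule be nontrivial, and suppose that
$\Prob(\thh_k\to\btheta^*)>0$. We must prove \eqref{M1}. Call a candidate
\emph{poor} if the event in \eqref{eq:nontrivial} occurs, and put
$B=\eta_2+\sup_k\tau_k$.

Let $b_j$ be the smallest median of a sum of $2^{j+2}$ independent copies of
$|\epsilon|$. For $d\le2^{j+2}$ independent copies of $\epsilon$ and $x\ge0$,
\begin{equation}
 \Prob\bigl(\pm(\epsilon_1+\dots+\epsilon_d)>x\bigr)\ge\tfrac d2\,p_\pm(x+b_j).
 \label{eq:jump}
\end{equation}
Indeed, the $d$ events
$\{\pm\epsilon_i>x+b_j,\ \sum_{i'\ne i}|\epsilon_{i'}|\le b_j\}$ are disjoint,
and each implies the event on the left. Define
\[
 V_j=\max\Bigl\{2^j,\ b_j,\ \sum_{i\le2^{j+1}}|\zeta_i|,\
     \max_{n\le N_j}\sum_i\xi_{n,i}^-\Bigr\},\qquad K=5+2B .
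\]
For $k\in I_j$, the variable $Z_k=m_{k-1}Y_{k-1}^-$ is $\F_{k-1}$-measurable and
is at most $2V_j$. Each of the following events forces a poor candidate to be
accepted.
\begin{itemize}
\item Candidate $k$ is poor and $m_k\bar\xi_k<-2Z_k-Bm_k$. It is accepted
because $m_k\le2m_{k-1}$. By \eqref{eq:jump}, the probability of this event
given $\F_{k-1}$ is at least $\frac12\delta_0m_kp_-(KV_j)$.
\item Candidates $k$ and $k+1$ are poor,
$\sum_{i\in P_k}\zeta_i>Z_k+b_j+Bm_k$, and $\sum_i|\xi_{k+1,i}|\le b_j$. If
candidate $k$ is rejected, then $Y_k>b_j/m_k+B$, so candidate $k+1$ is accepted.
The probability of this event given $\F_{k-1}$ is at least
$\frac14\delta_0^2|P_k|\,p_+(KV_j)$.
\end{itemize}
In both cases we first apply \eqref{eq:jump} conditionally and then use the
pathwise bound $Z_k\le2V_j$.

On $\{\thh_k\to\btheta^*\}$ only finitely many of these events occur. Apply
L\'evy's lemma, treating even and odd $k$ separately for the second family. It
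shows that, with positive probability,
\[
 S(K):=\sum_j\bigl[2^{qj}p_-(KV_j)+2^jp_+(KV_j)\bigr]<\infty .
\]
Altering finitely many noises changes $V_j\ge2^j$ by a bounded amount. The event
that $S(K')<\infty$ for some $K'$ is therefore a tail event, and it has
probability one. Enlarge $K$ so that $\Prob(S(K)<\infty)>1/2$, and let $y_j$ be
the smallest median of $KV_j$. The sequence $y_j$ is positive and nondecreasing.
Applying \eqref{eq:fact} to the events $\{KV_j\le y_j\}$ gives
\begin{equation}
 \sum_j\bigl[2^{qj}p_-(y_j)+2^j\Prob(|\epsilon|>y_j)\bigr]<\infty .
 \label{eq:series}
\end{equation}

\subsubsection*{Part V: Necessity of the moment condition}
It suffices to show that $y_j=O(2^j)$, since \eqref{eq:series} then implies
\eqref{M1}. Fix an integer $r\ge1$ and $\gamma\in(\frac{q+1}{2q},1)$. Put
$\tilde y_j=y_{\lfloor\gamma j\rfloor}$ and
$\mu_j=\E\min(|\epsilon|,y_{j-r})$. For large $j$ we have
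$\tilde y_j\le y_{j-r}$. With probability tending to one, every row $n\le N_j$
has the following three properties.
\begin{itemize}
\item No entry is below $-y_{j-r}$. This holds because
$2^{qj}p_-(y_{j-r})\to0$.
\item At most one entry is below $-\tilde y_j$. By \eqref{eq:series}, the
probability that some row violates this is at most
$C2^{j/a}(2^j2^{-q\gamma j})^2\to0$.
\item $\sum_i\min(\xi_{n,i}^-,\tilde y_j)\le2^{j+2}\mu_j+(j/a)\tilde y_j$.
Since $\E e^{X/y}\le e^{2\E X/y}$ for $0\le X\le y$, a given row violates this
with probability at most $e^{-j/a}$, and $N_je^{-j/a}\to0$.
\end{itemize}
Also, $2^j\Prob(|\epsilon|>y_{j-r})\to0$. By truncation and Markov's inequality,
a sum of $2^{j+2}$ independent copies of $|\epsilon|$ is at most $2^{j+5}\mu_j$
with probability at least $7/8-o(1)$. This controls $b_j$ and the sum of the
$|\zeta_i|$ in $V_j$. For large $j$ we conclude that
\[
 y_j\le K\bigl(2^j+y_{j-r}+(j/a)\tilde y_j+2^{j+5}\mu_j\bigr).
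\]
For any fixed $i_0$ we have
$\mu_j\le y_{i_0}+\sum_{i_0<i\le j-r}y_i\Prob(|\epsilon|>y_{i-1})$. Therefore
\begin{multline*}
 \frac{y_j}{2^j}\le K(1+32y_{i_0})\\
 +K\Bigl(2^{-r}+\frac ja2^{-(1-\gamma)j}
 +32\sum_{i>i_0}2^i\Prob(|\epsilon|>y_{i-1})\Bigr)\max_{i<j}\frac{y_i}{2^i}.
\end{multline*}
By \eqref{eq:series}, we can choose $r$ and $i_0$ so that the coefficient of the
maximum is at most $1/2$ for all large $j$. By induction $y_j/2^j$ is bounded.
This proves Theorem~\ref{thm:uniform}(b).

\subsubsection*{Part VI: Convergence for every candidate rule}
Assume \eqref{M2}, and put $\alpha_j=\E\min\{(\epsilon-t_j)^+,2^j\}$. For $x>0$,
\[
 \sum_j\min\{(x-t_j)^+,2^j\}\le2x+x\,\#\{j:t_j<x<2^j\}
 \le Cx\log\log(e^e+x).
\]
So the first condition in \eqref{M2} gives $\sum_j\alpha_j<\infty$. Because
$q>1$, the second gives
\[
 \sum_j2^{-j}\E M_j\le\int_0^\infty\sum_j2^{-j}\min\{1,C2^{qj}p_-(x)\}\,dx
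 \le C\int_0^\infty p_-(x)^{1/q}dx<\infty .
\]

Insert \eqref{eq:lower} into \eqref{eq:drift}. The bias $h_j$ need not be
summable, but it appears only in the combination $\zeta_i+h_j$, which
\eqref{eq:split} controls. Since $\zeta_i/i\to0$ a.s., eventually
$\zeta_i\le2^j$ for all $i\le2^{j+1}$. Thus, eventually,
$Y_k-Y_{k-1}\le D_k+R_k$ for $k\in I_j$, where
\begin{align*}
 D_k&=\frac{\rho_k}{m_k}\sum_{i\in P_k}\psi_j(\zeta_i),\\
 R_k&=2^{-j}\sum_{i\in P_k}
 \bigl[\min\{(\zeta_i-t_j)^+,2^j\}+2j^{-2}+2^{1-j}M_j\bigr].
\end{align*}
The variables $\zeta_i$, $i\in P_k$, are independent of $(\F_{k-1},\rho_k)$. So
the $D_k$ are martingale differences, with
$\sum_{k\in I_j}\E D_k^2\le C2^{-j}t_j=Cj^{-6}$. The $R_k$ are nonnegative, with
$\sum_{k\in I_j}\E R_k\le C(\alpha_j+j^{-2}+2^{-j}\E M_j)$. Hence
$\sum_k(D_k+R_k)$ converges almost surely. The sequence
$Y_k-\sum_{n\le k}(D_n+R_n)$ is eventually nonincreasing, and it is bounded
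below by \eqref{eq:onesided}. Therefore $Y_k$ has a finite limit $Y_\infty$.

For rational $x,\eta>0$ and large $k$,
\[
 \Prob(\ell_k<x,\ \bar\xi_k<\eta\mid\F_{k-1})
 \ge\tfrac12\Prob(\ell_k<x\mid\F_{k-1}).
\]
By L\'evy's lemma and \eqref{eq:reset}, $Y_\infty\le x+\eta$ a.s.\ on the event
that $\ell_k<x$ infinitely often. Thus $Y_\infty\le\liminf_k\ell_k$.

It remains to show that $g_k\to Y_\infty$. If there are finitely many
acceptances, then $e_k\to0$ by the strong law. Otherwise $n_k\to\infty$ and
$g_k=\ell_{n_k}$ for large $k$, so \eqref{eq:onesided} gives
\[
 \limsup_kg_k\le Y_\infty\le\liminf_k\ell_k\le\liminf_kg_k .
\]
This proves Theorem~\ref{thm:minimal}(a).

\subsubsection*{Part VII: A deterministic staircase}
If \eqref{M1} fails, i.i.d.\ uniform candidates form a blind failing rule by
Theorem~\ref{thm:uniform}(b). From now on we assume \eqref{M1}.

\emph{Claim.} Let $T_1,T_2,\dots$ be nonempty finite sets of steps, each lying
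entirely before the next. Let $w_r,s_r\ge0$ satisfy $w_r\to0$,
$\sum_rw_r=\infty$, and $\sum_rs_r<\infty$. Suppose that, eventually in $r$, for
every $n\in T_{r-1}$ there is $k\in T_r$ with
\begin{equation}
 A_{k-1}(n)-\bar\xi_k-\tau_k>w_r-s_r .
 \label{eq:stair}
\end{equation}
Then some deterministic sequence is a failing rule.

To prove this, enlarge the $s_r$ and discard initial terms so that $s_r>0$ and
$\sum_rs_r\le1$. Put
\[
 x_r=\operatorname{frac}(w_1+\dots+w_r)+\sum_{i>r}s_i\in(0,2),
\]
where $\operatorname{frac}$ denotes the fractional part. Then
$x_r-x_{r-1}\le w_r-s_r$, $\liminf_rx_r=0$, and $\limsup_rx_r=1$. Propose $x_r$
at the steps in $T_r$ and $3$ at all other steps. This rule satisfies A4.

Consider a path on which the hypothesis holds and $\thh_k\to0$. The initial
point and all proposals are positive, so there are infinitely many acceptances,
only finitely many of them at $3$. Take a large $r$ such that $T_{r-1}$ contains
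an acceptance, and let $n$ be the last one. If $T_r$ contained none, then
$Y_{k-1}=x_{r-1}+A_{k-1}(n)$ for all $k\in T_r$, and the step in
\eqref{eq:stair} would accept. So $T_r$ contains an acceptance. By induction
every later $x_r$ is accepted, which contradicts $\thh_k\to0$.

\subsubsection*{Part VIII: Necessity of the upper tail condition}
Suppose that the first condition in \eqref{M2} fails and that
$\tau_k=O((\log k)^{-2})$, so $\bar\tau_j=O(j^{-2})$. We exploit the fact that
the best of many rows misses large positive errors that the pooled sample
contains.

Put $\mu=\E\epsilon^+=\E\epsilon^-$. Represent the law of $\epsilon^+$ as that
of $Q(U)$, with $Q$ nonincreasing and $U$ uniform on $(0,1)$. Define
\[
 H(u)=\int_0^uQ,\qquad F(u)=\Bigl(u\int_u^1Q^2\Bigr)^{1/2}.
\]
If $\bar X$ is the average of $m$ independent copies of $\epsilon^+$, then for
$0<u\le1/2$ and $\eta>0$,
\begin{align}
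 \Prob\bigl(\bar X\le\mu-H(u)+2\mu u+\eta\bigr)
   &\ge e^{-2mu}\,\frac{\eta}{\mu+\eta}, \label{eq:lucky}\\
 \Prob\bigl(\bar X<\mu-H(u)-4F(u)\bigr)&\le e^{-8mu}. \label{eq:notlucky}
\end{align}
For \eqref{eq:lucky}, condition on all $m$ uniform variables exceeding $u$,
which has probability at least $e^{-2mu}$. The conditional mean
$(\mu-H(u))/(1-u)$ is at most both $\mu$ and $\mu-H(u)+2\mu u$. Now apply
Markov's inequality. For \eqref{eq:notlucky}, replace $Q(U)$ by the smaller
variable $X'=Q(U)\ind_{\{U>u\}}$, which has mean $\mu-H(u)$ and second moment
$F(u)^2/u$. Then use the standard bound
$\Prob(\bar X'<\E X'-t)\le\exp(-mt^2/(2\E X'^2))$ for nonnegative variables,
which follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

Let $\beta=\frac12\min(1,1/a)$, let $T_j$ consist of the first
$\lceil2^{\beta j}\rceil$ steps of $I_j$, and put
\[
 u_j=\tfrac18\beta j2^{-j},\qquad v_j=\sqrt j\,2^{-j}.
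\]
Let $\bar\zeta_j$ be the average of $\zeta_i$ over $2^{j-1}<i\le2^j$.

We first dispose of the negative parts. For independent centered $X_i$ and
$1\le s\le2$, one has $\E|\sum X_i|^s\le2\sum\E|X_i|^s$ \cite{vonbahr1965}. Take
$s=1+2\beta\le q$. An average of at least $2^{j-1}$ copies of $\epsilon^-$ then
differs from $\mu$ by more than $j^{-2}$ with probability at most
$Cj^42^{-2\beta j}$. Eventually this happens neither for a row in $T_j$ nor for
the sample forming $\bar\zeta_j$. It follows that eventually
\begin{align*}
 \min_{k\in T_j}\bar\xi_k&\le-H(u_j)+Cj^{-2},\\
 \min_{k\in T_j}\bar\xi_k&\ge-H(u_j)-4F(u_j)-j^{-2},\\
 \bar\zeta_j&\ge-H(v_j)-4F(v_j)-j^{-2}.
\end{align*}
Indeed, by \eqref{eq:lucky} with $\eta=j^{-2}$ and by \eqref{eq:notlucky}, the
required bounds on the positive parts fail with probabilities at most
$\exp(-c_0j^{-2}2^{\beta j}e^{-\beta j/2})$, $C2^{\beta j}e^{-\beta j}$, and
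$e^{-4\sqrt j}$, respectively. All three are summable.

For $n\in T_{j-1}$ and $k\in T_j$ we have $m_n=2^{j-1}+O(2^{(1-\beta)j})$ and
$m_{k-1}=2^j+O(2^{(1-\beta)j})$. The index ranges $(m_n,m_{k-1}]$ and
$(2^{j-1},2^j]$ therefore differ only within one deterministic set of
$O(2^{(1-\beta)j})$ indices. By Markov's inequality, the sum of $|\zeta_i|$ over
that set is eventually at most $2^jj^{-2}$. The function $H$ is bounded, and so
is $F$ by the estimate below. Hence, eventually, for all such $n$ and $k$,
\[
 A_{k-1}(n)\ge-\tfrac12H(u_{j-1})-\tfrac12H(v_j)-2F(u_{j-1})-2F(v_j)-Cj^{-2}.
\]
Choosing $k\in T_j$ to minimize $\bar\xi_k$, we obtain \eqref{eq:stair} with
\begin{align*}
 w_j&=\tfrac12[H(u_j)-H(v_j)],\\
 s_j&=\tfrac12[H(u_{j-1})-H(u_j)]+2F(u_{j-1})+2F(v_j)+Cj^{-2}.
\end{align*}
Both are nonnegative for large $j$, and $w_j\to0$.

The first term of $s_j$ telescopes. For $2^{-i-1}<u\le2^{-i}$,
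\[
 F(u)\le\sum_{d=0}^i2^{-(i+d)/2}Q(2^{-d-1}),
\]
and the sum of the right side over $i$ is at most
$C\sum_d2^{-d}Q(2^{-d-1})\le C\mu$. Each dyadic interval contains a bounded
number of the $u_j$ and $v_j$, so $\sum_js_j<\infty$.

For small $u$, the number of $j$ with $v_j<u\le u_j$, that is, with
$\sqrt j<2^ju\le\beta j/8$, is at least $c_0\log\log(1/u)$. Since
$Q(u)\le\mu/u$, there is $u_*>0$ such that
\[
 \sum_jw_j\ge c_0\int_0^{u_*}Q(u)\log\log(e^e+Q(u))\,du=\infty .
\]
Part~VII now supplies a deterministic failing rule.

\subsubsection*{Part IX: Necessity of the lower tail condition}
Suppose that the first condition in \eqref{M2} holds, so that
$\sum_j\alpha_j<\infty$, and that $\epsilon^-$ is unbounded. For now the
vanishing thresholds are arbitrary. Put
\[
 z_j=\inf\{x\ge0:p_-(x)\le2^{-qj}\}.
\]
Then $z_j\uparrow\infty$, $z_j=o(2^j)$ by \eqref{M1}, and
$p_-(z_j)\le2^{-qj}\le\Prob(\epsilon\le-z_j)$ for large $j$. Let $\Lambda_j$ be
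the event that some $k\in I_j$ satisfies
\begin{equation}
 \bar\xi_k\le-h_j-z_j/m_k+4\alpha_j+3j^{-2}.
 \label{eq:outlier}
\end{equation}
These events are independent. We show that $\Prob(\Lambda_j)\ge c_0$ for large
$j$.

Consider any $m_k-1$ entries of row $k\in I_j$. With probability $1-o(1)$, none
exceeds $2^j$ and, by Chebyshev's inequality, their $\psi_j$ values sum to at
most $m_kj^{-2}$. With probability at least $3/4$, their values of
$\min\{(x-t_j)^+,2^j\}$ sum to at most $4m_k\alpha_j$. On these events,
\eqref{eq:split} bounds the sum of the entries by $m_k(-h_j+4\alpha_j+3j^{-2})$.

Represent each entry as a nondecreasing function of a uniform variable, and call
it \emph{marked} if that variable is below $2^{-qj}$. A marked entry is at most
$-z_j$. The event that a specified entry is the only marked one and that the
others obey the preceding bound has probability at least $2^{-qj}/2$, because
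$m_k2^{-qj}\to0$. These $m_k$ events are disjoint, and each implies
\eqref{eq:outlier}. The rows are independent, so
\[
 \Prob(\Lambda_j)\ge1-\exp\Bigl(-\tfrac122^{-qj}\sum_{k\in I_j}m_k\Bigr)\ge c_0 .
\]

Put $\omega_j=4\alpha_j+5j^{-2}+\bar\tau_j$. By \eqref{eq:lower}, eventually
every $k\in I_j$ satisfying \eqref{eq:outlier} also satisfies
\begin{equation}
 A_{k-1}(n)-\bar\xi_k-\tau_k>\frac{z_j}{m_k}-\frac{W_n}{m_{k-1}}-\omega_j
 \qquad\text{for all }n<k .
 \label{eq:gain}
\end{equation}
Let $E_j=\Lambda_j\cap\{M_{j-1}\le z_{j-1}\}$. The two events are independent,
and the second has probability at least $(1-2^{-q(j-1)})^{C2^{qj}}$. So
$\Prob(E_j)\ge c_0$. On $E_j$, for $n\le N_{j-1}$, the right side of
\eqref{eq:gain} is at least
\[
 d_j:=2^{-j-1}(z_j-z_{j-1})-\omega_j-Cj^{-2},
\]
since $z_{j-1}(1/m_{k-1}-1/m_k)=O(j^{-2})$. Note that $d_j\to0$.

\emph{A failing rule exists whenever $\sum_jd_j^+=\infty$.} Since
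$z_j\to\infty$, altering finitely many rows alters only finitely many of the
indicators $\ind_{E_j}$. By \eqref{eq:fact} and the zero--one law,
$\sum_jd_j^+\ind_{E_j}=\infty$ a.s. Let $x_j=\thh_{N_j}$. Propose $3$ until $j$
is so large that all later $d_j$ are at most $1$. From then on, at every step of
$I_j$ propose
\[
 x_{j-1}+d_j^+\quad\text{if }x_{j-1}\le1,\qquad\qquad
 0\quad\text{if }x_{j-1}>1 .
\]
Suppose that $j$ is large, $x_{j-1}\le1$, $d_j>0$, and $E_j$ occurs. By
\eqref{eq:gain}, the proposal is accepted no later than a step satisfying
\eqref{eq:outlier}. If $x_j\le1$ held for all large $j$, we would therefore have
$x_j\ge x_{j-1}+d_j^+\ind_{E_j}$ for all large $j$, which is impossible. So
$x_j>1$ infinitely often. Then $0$ is proposed infinitely often, A4 holds, and
$\thh_k\not\to0$.

\emph{Existence in Theorem~\ref{thm:minimal}(b).} In the remaining case
$\int p_-^{1/q}=\infty$ and $\sum_j\omega_j<\infty$. Since
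$p_-(x)^{1/q}\le2^{1-j}$ on $[z_{j-1},z_j)$, we have
$\sum_j2^{-j}(z_j-z_{j-1})=\infty$. Hence $\sum_jd_j^+=\infty$.

\emph{Theorem~\ref{thm:minimal}(c).} Give mass $2^{1-qj_r}$ to the point
$-2^{j_r}/r$ for each $r\ge1$. Let the integers $j_r\ge2$ increase so quickly
that these atoms at least double in size, $\bar\tau_{j_r}\le r^{-2}$, and
$\sum_{i\ge r}2^{1-qj_i}\le2^{-q(j_r-1)}$. The last requirement can be met
because $q>1$. Put the remaining mass at the positive point that makes the mean
zero. Then $\E[(\epsilon^-)^q]=2\sum_rr^{-q}<\infty$, and $\alpha_j=0$ for large
$j$. Moreover $z_{j_r}\ge2^{j_r}/r$ and $z_{j_r-1}\le2^{j_r}/(2r)$. Thus
$d_{j_r}\ge1/(4r)-Cr^{-2}$ for large $r$, and again $\sum_jd_j^+=\infty$.

\subsubsection*{Part X: A blind failing rule for the lower tail}
It remains to find a blind rule in Theorem~\ref{thm:minimal}(b) when
$\liminf_x(x\log x)^qp_-(x)>0$. By Parts~VII and~VIII, we may work in the
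setting of Part~IX, with $\sum_j\omega_j<\infty$. The tail assumption gives
$z_j/m_k\ge\kappa/j$ for $k\in I_j$, for some $\kappa>0$ and all large $j$.

For a large constant $K$, put $J_r=\lceil Kr\log r\rceil$, so that
$J_{r+1}-J_r\ge K\log r$. Let $T_r$ be the union of the blocks $I_j$ with
$J_{2r}\le j<J_{2r+1}$. The probability that none of the corresponding
$\Lambda_j$ occurs is at most $(1-c_0)^{K\log r}\le r^{-2}$. So eventually some
$k\in T_r$ satisfies \eqref{eq:gain}. By \eqref{eq:onesided}, eventually
$W_n/m_{k-1}\le2^{J_{2r-1}-J_{2r}}\le r^{-2}$ for all $n\in T_{r-1}$ and
$k\in T_r$. Hence \eqref{eq:stair} holds with
\[
 w_r=\frac{\kappa}{J_{2r+1}},\qquad
 s_r=r^{-2}+\sum_{J_{2r}\le j<J_{2r+1}}\omega_j .
\]
Here $\sum_rw_r=\infty$ and $\sum_rs_r<\infty$, so Part~VII completes the proof.
\end{proof}

\section{Examples}

The following examples are consequences of the analysis. No simulations are
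reported.

\subsection{Noise Distributions and Sample Sizes}

The table gives the exact parameter ranges in which the two conditions hold. In
the last two rows the other tail is bounded.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Noise & \eqref{M1} & \eqref{M2}\\
\hline
Subgaussian, Laplace, centered lognormal & always & always\\
Student's $t$ with $\nu$ degrees of freedom & $\nu>q$ & $\nu>q$\\
Pareto with index $\nu$, bounded below & $\nu>1$ & $\nu>1$\\
$p_-(x)\asymp x^{-q}(\log x)^{-\nu}$ & $\nu>1$ & $\nu>q$\\
$p_+(x)\asymp(x\log x)^{-1}(\log\log x)^{-\nu}$ & $\nu>1$ & $\nu>2$\\
\hline
\end{tabular}
\end{center}
Student's $t$ noise is singled out in \cite{zhoujiang} as lying outside the
subgaussian model. With nontrivial candidates, the unmodified algorithm of that
paper converges under this noise exactly when $\nu>2$. Any $\nu>1$ is handled by
taking $a>1/(\nu-1)$. For the first row, $a$ may be arbitrarily small and
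$\tau_k$ may be zero. Testing $k$ candidates then costs $O(k^{1+a})$
measurements rather than order $k^2$. In every row, the failing rules of
Theorem~\ref{thm:minimal}(b) can be taken blind.

\subsection{Pooling and Remeasurement}

The benchmark in \cite{zhoujiang} replaces the pooled average by $m_{k-1}$ new
measurements at each comparison. The two methods performed similarly in the
Gaussian experiments there, but their ranges of convergence differ. Take
centered noise and a nontrivial rule. The benchmark accepts a poor candidate
whenever $\bar\xi_k\le1$ and the new noise average at the current estimate
exceeds $B+1$. Here $b_j=O(2^j)$, so \eqref{eq:jump} shows that a poor
acceptance has conditional probability at least $c_0m_kp_+(Cm_k)$ for large $k$.
If $\E[(\epsilon^+)^q]=\infty$, these probabilities are not summable, and the
benchmark almost surely fails to converge. For $a=1$, A3, and centered Pareto
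noise of index $1<\nu\le2$, pooling thus converges with probability one and
remeasurement with probability zero.

\section{Conclusions}

This paper gives two exact criteria for random search with pooled averages.
Under uniform reachability, \eqref{M1} decides convergence for every problem
satisfying A1, every nontrivial candidate rule, and every vanishing threshold.
The two tails play different roles because every candidate measurement can
supply a harmful negative error, whereas harmful positive errors come from the
much smaller set of measurements added after rejections.

Under minimal reachability, \eqref{M2} is the exact condition for convergence
with all candidate rules, for thresholds of order at most $(\log k)^{-2}$. Its
sufficiency holds for all vanishing thresholds. It covers localized search with
arbitrarily rare global proposals, provided A4 holds.

Two questions remain. If only blind rules satisfying A4 are allowed, we have
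shown that the upper tail condition in \eqref{M2} is necessary and that the
lower tail condition is sharp among tails $x^{-q}(\log x)^{-\nu}$. We have not
determined the boundary for that class on finer scales. Noise whose distribution
depends on $\btheta$ is also not treated here.

\begin{thebibliography}{99}

\bibitem{spall2003} J.~C. Spall, \emph{Introduction to Stochastic Search and
Optimization: Estimation, Simulation, and Control}. Wiley, 2003.

\bibitem{solis1981} F.~J. Solis and R.~J.-B. Wets, ``Minimization by random
search techniques,'' \emph{Math. Oper. Res.}, vol.~6, pp.~19--30, 1981.

\bibitem{devroye1976} L.~P. Devroye, ``On the convergence of statistical
search,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol.~SMC-6, pp.~46--56, 1976.

\bibitem{devroye2002} L.~Devroye and A.~Krzy\.{z}ak, ``Random search under
additive noise,'' in \emph{Modeling Uncertainty}, M.~Dror, P.~L'Ecuyer, and
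F.~Szidarovszky, Eds. Kluwer, 2002, pp.~383--417.

\bibitem{alexander2005} D.~L.~J. Alexander, D.~W. Bulger, J.~M. Calvin, H.~E.
Romeijn, and R.~L. Sherriff, ``Approximate implementations of pure random search
in the presence of noise,'' \emph{J. Global Optim.}, vol.~31, pp.~601--612, 2005.

\bibitem{zhoujiang} Z.~Zhou and X.~Jiang, ``Blind random search with noisy loss
measurements: Averaging, thresholding, and almost sure convergence,''
arXiv:2609.04636, 2026.

\bibitem{zhouspall} Z.~Zhou and J.~C. Spall, ``Blind random search with noisy
measurements: Almost sure convergence and convergence rates,''
arXiv:2610.33302, 2026.

\bibitem{andradottir2010} S.~Andrad\'ottir and A.~A. Prudius, ``Adaptive random
search for continuous simulation optimization,'' \emph{Naval Res. Logist.},
vol.~57, pp.~583--604, 2010.

\bibitem{hsu1947} P.~L. Hsu and H.~Robbins, ``Complete convergence and the law
of large numbers,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~33, pp.~25--31, 1947.

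\bibitem{erdos1949} P.~Erd\H{o}s, ``On a theorem of Hsu and Robbins,''
\emph{Ann. Math. Statist.}, vol.~20, pp.~286--291, 1949.

\bibitem{baum1965} L.~E. Baum and M.~Katz, ``Convergence rates in the law of
large numbers,'' \emph{Trans. Amer. Math. Soc.}, vol.~120, pp.~108--123, 1965.

\bibitem{asmussen1980} S.~Asmussen and T.~G. Kurtz, ``Necessary and sufficient
conditions for complete convergence in the law of large numbers,''
\emph{Ann. Probab.}, vol.~8, pp.~176--182, 1980.

\bibitem{vonbahr1965} B.~von Bahr and C.-G. Esseen, ``Inequalities for the $r$th
absolute moment of a sum of random variables, $1\le r\le2$,''
\emph{Ann. Math. Statist.}, vol.~36, pp.~299--303, 1965.

\end{thebibliography}

\end{document}
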